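\documentclass[a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\newcommand\R{\mathbb{R}}
\newcommand\ul{\underline}
\newcommand\sA{\mathscr{A}}
\newcommand\sC{\mathscr{C}}
\newcommand\sL{\mathscr{L}}
\newcommand\sS{\mathscr{S}}
\renewcommand\epsilon{\varepsilon}
\DeclareMathOperator\QM{QM}
\DeclareMathOperator\Sym{Sym}
\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\diag{diag}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Ex}[equation]{Example}
\newtheorem{Rem}[equation]{Remark}

\begin{document}
\title{Nonnegative Polynomials and Projections of Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gouveia and Netzer attached a quadratic module to each projection of a spectrahedron and showed that, for a bounded set, it contains all strictly positive polynomials. We show that it also contains almost all nonnegative polynomials with zeros. In each degree the exceptions lie in a semialgebraic set of codimension two, and this is optimal. The result holds for every strictly feasible representation and for matrix polynomials, and with explicit denominators it extends to unbounded sets. It follows from a general theorem: for arbitrary fixed archimedean constraints and a generic objective, the minimum has an exact sums of squares certificate if and only if a Lagrange multiplier exists. Thus the first order obstruction to Lasserre and theta body relaxations is generically the only one.
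\end{abstract}
\maketitle

\section{Introduction}

A \textit{Positivstellensatz} turns the minimization of a polynomial $f$ into a sequence of semidefinite programs, as in Lasserre \cite{La}. If $f^*$ is the minimum, it certifies $f-f^*+\epsilon$ for each $\epsilon>0$. To certify the minimum itself in finitely many steps one needs a representation of $f-f^*$. This polynomial has a zero, so a \textit{Nichtnegativstellensatz} is required.

Projections of spectrahedra are usually not basic closed. Gouveia and Netzer \cite[Theorem 5.1]{GN} nevertheless found a Positivstellensatz for them. To a strictly feasible linear matrix polynomial $\sA(\ul X,\ul Y)$ they assign a quadratic module $\QM(\sA)\subseteq\R[\ul X]$. If the projection $S$ of the spectrahedron is bounded, then $\QM(\sA)$ contains each polynomial that is strictly positive on $\overline S$. Kellner \cite{Ke} extended this to positive definite matrix polynomials. Helton, Klep and McCullough \cite{HKM} proved a noncommutative version, which allows zeros but requires positivity at all matrix points. For finitely generated modules the optimal degrees of certificates for $f-f^*+\epsilon$ were recently determined, see Taveira Blomenhofer et al.\ \cite{Bl} and Zhao and Gan \cite{ZG}.

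The case $\epsilon=0$ has been studied mainly for regular constraints. Building on Scheiderer \cite{Sc} and Marshall \cite{Ma}, Nie \cite{Nie} obtained exact certificates from linear independence of the active gradients, strict complementarity and a second order condition. He showed that these hold when objective \textit{and} constraints are generic. Lee and Ph\d{a}m \cite{LP} keep the constraints fixed, but assume them to be regular. The result closest to ours is due to Huang and Nie \cite{HN}, who extend Nie's theorem to an inequality $G(x)\succeq0$, without projection. Their nondegeneracy condition forces $\binom{r+1}{2}\le n$ at a minimizer $a\in\R^n$, where $r=\dim\ker G(a)$. For fixed $G$ it can thus fail for an open set of objectives, as it does at the apex of a pyramid over a square.

We obtain exact certificates without any such condition. Section \ref{not} fixes the notation, and Section \ref{con} contains the constructions. The new step there is Proposition \ref{local}, which builds a local certificate out of the Lagrange multipliers of nearby objectives.

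In Section \ref{obs} we fix arbitrary archimedean constraints. We prove that a generic objective has an exact certificate if and only if it has a Lagrange multiplier (Theorem \ref{general}). This yields a generic converse to the first order obstructions in \cite[Section 4]{GN}.

Section \ref{nns} contains the improvement of the theorem of Gouveia and Netzer. Their result confines the nonnegative polynomials outside $\QM(\sA)$ to the boundary of the cone of nonnegative polynomials, which has codimension one. We confine them to a set of codimension two, for every strictly feasible $\sA$ with bounded $S$ (Theorem \ref{main}), and we show that this is best possible. We then remove the boundedness assumption by means of denominators (Theorem \ref{unb}).

\section{Notation}\label{not}

Let $\R[\ul X]$ be the polynomial ring in $\ul X=(X_1,\ldots,X_n)$, and $\R[\ul X]_d$ the polynomials of degree at most $d$. Symmetric $k\times k$-matrices are denoted by $\Sym_k(\cdot)$, and $A\circ B=\Tr(AB)$. A \textit{quadratic module} is a subset of $\R[\ul X]$ that contains $1$ and is closed under addition and under multiplication with squares. It is \textit{archimedean} if it contains $N-|\ul X|^2$ for some $N$. We use Jacobi's theorem \cite{Ja}: an archimedean quadratic module, finitely generated or not, contains every polynomial that is strictly positive on the set where all its elements are nonnegative.

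Fix $G\in\Sym_k(\R[\ul X])$ and a linear subspace $L\subseteq\Sym_k(\R)$, and put
$$\sC=\{U\in L\mid U\succeq0\},\qquad K=\{x\in\R^n\mid U\circ G(x)\ge0\mbox{ for all }U\in\sC\}.$$
We always assume that the closed semialgebraic set $K$ is nonempty. Let $Q_d$ consist of all polynomials
$$\sigma+M\circ G,\qquad M=\sum_jw_jw_j^t,\quad w_j\in(\R[\ul X]_d)^k,\quad M(x)\in L\mbox{ for all }x,$$
where $\sigma$ is a sum of squares of elements of $\R[\ul X]_d$. Then $Q=\bigcup_dQ_d$ is a quadratic module. It contains $U\circ G$ for all $U\in\sC$, so $K$ is exactly the set on which all of $Q$ is nonnegative. There are three main cases.
\begin{itemize}
\item[(a)] Let $\sA=A+\sum_iX_iB_i+\sum_jY_jC_j$ be a linear matrix polynomial that is \textit{strictly feasible}, i.e.\ positive definite at some point. Let $S=\{x\mid\exists y\ \sA(x,y)\succeq0\}$. For $G=\sA(\ul X,0)$ and $L=\{U\mid U\circ C_j=0\mbox{ for all }j\}$ we get $Q=\QM(\sA)$ and $K=\overline S$. If $S$ is bounded, then $Q$ is archimedean \cite[Theorem 5.1]{GN}. (In Section 5 of the arXiv version of \cite{GN} the side conditions are printed with $B_i$ in place of $C_i$.)
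\item[(b)] For $L=\Sym_k(\R)$ we get the module of the inequality $G\succeq0$. For $G=\diag(p_1,\ldots,p_k)$ this is the usual module $\QM(\ul p)$ of the basic closed set $\sS(\ul p)$, with truncations $\QM(\ul p)_d$.
\item[(c)] If the $p_i$ are generators of an ideal $\mathcal I$ together with their negatives, then $Q=\sum\R[\ul X]^2+\mathcal I$.
\end{itemize}

We allow objectives $F\in\Sym_s(\R[\ul X])$, polynomials being the case $s=1$. Let $Q_d^{(s)}$ be the set of finite sums of matrices $q\,ww^t$ with $q\in Q_d$ and $w\in(\R[\ul X]_d)^s$, and $Q^{(s)}=\bigcup_dQ_d^{(s)}$. Note that $Q_d\subseteq Q_d^{(1)}\subseteq Q_{2d}$.

Let $\lambda_F(x)$ be the smallest eigenvalue of $F(x)$, and $F^*=\inf_K\lambda_F$. We call $a\in K$ a \textit{simple minimizer} if it is the only point of $K$ with $\lambda_F(a)=F^*$, and this eigenvalue of $F(a)$ is simple. Then $\lambda_F(x)$ is locally analytic in $x$ and in the coefficients of $F$, and $\nabla\lambda_F(a)=\nabla(v^tFv)(a)$ for a unit eigenvector $v$. A \textit{multiplier} for $F$ is a matrix $U\in\sC$ with
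$$U\circ G(a)=0,\qquad\nabla(U\circ G)(a)=\nabla\lambda_F(a).$$
For $\QM(\ul p)$ these are the Karush--Kuhn--Tucker conditions. We say that $R\in\Sym_s(\R[\ul X])$ has a \textit{Morse zero} at $a$ if $0$ is a simple eigenvalue of $R(a)$ and $\lambda_R(x)\ge\epsilon|x-a|^2$ near $a$, for some $\epsilon>0$.

A finite dimensional affine subspace $V\subseteq\Sym_s(\R[\ul X])$ is \textit{admissible} if it is stable under adding $B+\langle c,\ul X\rangle I$, for all $B\in\Sym_s(\R)$ and $c\in\R^n$. Examples are $\Sym_s(\R[\ul X]_e)$ for $e\ge1$, and $f+\R[\ul X]_1$ for any polynomial $f$. A statement holds for \textit{generic} $F\in V$ if it holds on a dense open semialgebraic subset.

\section{Some construction methods for certificates}\label{con}

\subsection{Multipliers}
Multipliers are necessary for exact certificates. For $\QM(\ul p)$ this was noted by Nie \cite{Nie}.

\begin{Lemma}\label{nec}
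If $F$ has a simple minimizer and $F-F^*I\in Q^{(s)}$, then $F$ has a multiplier.
\end{Lemma}
\begin{proof}
With $a$ and $v$ as above we have $v^tFv-F^*=\sigma+M\circ G$. Both summands are nonnegative at $a$, so both vanish there. The functions $\sigma$ and $x\mapsto M(x)\circ G(a)$ are nonnegative on $\R^n$, so their gradients vanish at $a$. By the product rule $M(a)$ is a multiplier.
\end{proof}

The next lemma is a standard use of semialgebraic geometry. For related results see Bolte, Daniilidis and Lewis \cite{BDL} and Drusvyatskiy, Ioffe and Lewis \cite{DIL}.

\begin{Lemma}\label{gen}
Let $V$ be admissible and $V_0\subseteq V$ open and semialgebraic, such that $\lambda_F$ attains its infimum on $K$ for all $F\in V_0$. Then there is a dense open semialgebraic set $\Omega\subseteq V_0$ on which every $F$ has a simple minimizer $a(F)$, analytic in $F$. On each connected component of $\Omega$, either no $F$ has a multiplier, or there is an analytic family of multipliers $U(F)$ of constant rank.
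\end{Lemma}
\begin{proof}
A semialgebraic map on an open set is analytic on a dense open semialgebraic subset, see \cite{BCR}. Apply this to $F\mapsto F^*$, which is the infimum of the affine functions $F\mapsto v^tF(x)v$ with $x\in K$ and $|v|=1$. At a point of differentiability, each such function attaining the infimum has the same derivative as $F^*$. In the directions $B$ and $\langle c,\ul X\rangle I$ this derivative is $v^tBv$ and $\langle c,x\rangle$. So $vv^t$ and $x$ are unique, and $x=a(F)$ is analytic wherever $F^*$ is.

Among these $F$, those having a multiplier form a semialgebraic set $E$, on which we choose a multiplier $U(F)$ semialgebraically. Remove the boundary of $E$. Then remove a closed nowhere dense semialgebraic set, off which $U$ is analytic and of locally constant rank.
\end{proof}

\subsection{Local certificates}
Multipliers need not be unique, and a single one does not capture the curvature of $K$. We therefore let the multiplier move with the point $x$, by tilting the objective. The choice of the tilt is modeled on the augmented Lagrangian method, see Rockafellar \cite{Ro}.

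\begin{Prop}\label{local}
Let $V$ be admissible and $F_0\in V$. Suppose each $F\in V$ near $F_0$ has a simple minimizer $a(F)$ and a multiplier $U(F)$, both analytic in $F$, with $U(F)$ of constant rank. Then for $F$ near $F_0$ there is $q_F\in Q_3$, continuous in $F$, such that $F-(F^*+q_F)I$ has a Morse zero at $a(F)$.
\end{Prop}
\begin{proof}
\textit{Step 1.} Fix $F$ near $F_0$ and put $a=a(F)$. For small $c\in\R^n$ let $a_c$, $U_c$ and $m(c)$ be the minimizer, multiplier and minimum of $F+\langle c,\ul X\rangle I$. The function $m(c)=\lambda_F(a_c)+\langle c,a_c\rangle$ is analytic and concave. From $m(c')\le m(c)+\langle c'-c,a_c\rangle$ we get $\nabla m(c)=a_c$. So with $P=-\nabla^2m(0)\succeq0$ we have
$$a_c=a-Pc+O(|c|^2),\qquad m(c)=F^*+\langle c,a\rangle-\tfrac12c^tPc+O(|c|^3).$$
By the definition of a multiplier, the function
$$E(x,c)=\lambda_F(x)+\langle c,x\rangle-m(c)-U_c\circ G(x)$$
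and its gradient in $x$ vanish at $x=a_c$. Its Hessian in $x$ is bounded for $(F,x,c)$ near $(F_0,a(F_0),0)$. Hence $E(x,c)\ge-\frac\tau2|x-a_c|^2$ there, with a constant $\tau>0$ independent of $F$. Now write $y=x-a$ and choose
$$c=c(y)=-(P+\tau^{-1}I)^{-1}y.$$
Then $x-a_c=-c/\tau+O(|y|^2)$ and $-\langle c,y\rangle=c^tPc+|c|^2/\tau$. For $M(y):=U_{c(y)}$ we obtain
\begin{equation}\label{growth}
\begin{split}
\lambda_F(x)-F^*-M(y)\circ G(x)&=E(x,c)-\langle c,y\rangle-\tfrac12c^tPc+O(|y|^3)\\
&\ge\tfrac12c^tPc+\tfrac1{2\tau}|c|^2+O(|y|^3)\\
&=\tfrac12y^t(P+\tau^{-1}I)^{-1}y+O(|y|^3).
\end{split}
\end{equation}

\textit{Step 2.} We replace $M$ by a sum of hermitian squares with values in $L$. The matrix $M\in\sC$ is analytic in $(F,y)$ and has constant rank. Its positive eigenvalues thus stay away from $0$, and Cauchy's formula on a contour around them shows that $M^{1/2}$ is analytic. Let $J$ and $T$ be the Taylor polynomials of order $3$ in $y$ of $M$ and $M^{1/2}$. The coefficients of $J$ lie in $L$, and
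$$T^2=J+\sum_{4\le|\gamma|\le6}y^\gamma R_\gamma$$
with symmetric matrices $R_\gamma$, continuous in $F$.

Take $U_0\in\sC$ of maximal rank. Since $U_0+U\in\sC$, its image contains the image of every $U\in\sC$. It therefore contains the images of $M^{1/2}$, of the coefficients of $T$, and of the $R_\gamma$. So for some $\kappa>0$ we have $\kappa U_0\pm R_\gamma\succeq0$ for all $\gamma$ and all $F$ near $F_0$. Write each $\gamma$ as $\alpha+\beta$ with $|\alpha|,|\beta|\in\{2,3\}$. Then
\begin{multline*}
\tfrac\kappa2(y^{2\alpha}+y^{2\beta})U_0-y^\gamma R_\gamma\\
=\tfrac14(y^\alpha+y^\beta)^2(\kappa U_0-R_\gamma)+\tfrac14(y^\alpha-y^\beta)^2(\kappa U_0+R_\gamma).
\end{multline*}
Adding all these matrices to $T^2$ gives a matrix $\widehat M=J+\rho(y)U_0$ with $\rho=O(|y|^4)$. It has values in $L$, and it is a sum of terms $ww^t$ with $\deg w\le3$. Hence $q_F:=\widehat M(\ul X-a)\circ G$ lies in $Q_3$ and is continuous in $F$. Since $q_F(a)=0$ and $\widehat M=M+O(|y|^4)$, the claim follows from \eqref{growth}.
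\end{proof}

\subsection{Global certificates}
In this subsection $Q$ may be any archimedean quadratic module, with nonnegativity set $K$. We only assume that $Q$ is the union of an increasing sequence of convex cones $Q_d\ni1$ with $w^2Q_d\subseteq Q_{d+\deg w}$. The choice $Q_d=Q$ is allowed.

The ideas used here are known. Lemma \ref{mat} is a variant of the theorem of Scherer and Hol \cite{SH}. For a single scalar polynomial, Proposition \ref{global} is essentially a case of the local-global principles in \cite{Ma,Sc}. Applying a matrix Positivstellensatz to a Taylor remainder goes back to Helton and Nie \cite{HeN}, and Kriel and Schweighofer \cite{KS} prove uniform degree bounds of a similar kind. We include proofs, since we need matrices, parameters and infinitely many generators at the same time.

\begin{Lemma}\label{mat}
If $H\in\Sym_r(\R[\ul X]_e)$ is positive definite on $K$, then a neighborhood of $H$ in $\Sym_r(\R[\ul X]_e)$ is contained in some $Q_d^{(r)}$.
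\end{Lemma}
\begin{proof}
Choose $\delta>0$ with $H-\delta I\succ0$ on the compact set $K$, and approximate $(H-\delta I)^{1/2}$ uniformly by a matrix polynomial $B$. This gives $H=BB^t+\delta I+E$ with $|E_{ij}|<\delta/r$ on $K$. With the standard basis vectors $\mathbf e_i$ we have
$$\delta I+E=\tfrac14\sum_{i,j}\sum_\pm(\delta/r\pm E_{ij})(\mathbf e_i\pm\mathbf e_j)(\mathbf e_i\pm\mathbf e_j)^t,$$
so $H\in Q^{(r)}$ by Jacobi's theorem. Now $H$ is interior to a simplex in $\Sym_r(\R[\ul X]_e)$ whose vertices are positive definite on $K$. These vertices lie in a common $Q_d^{(r)}$.
\end{proof}

\begin{Prop}\label{global}
Let $R_\theta\in\Sym_s(\R[\ul X])$, $q_\theta\in Q_{d_0}$ and $a_\theta\in\R^n$ depend continuously on a parameter $\theta$ near $\theta_0\in\R^l$, with bounded degrees. Suppose that $R_\theta-q_\theta I$ has a Morse zero at $a_\theta$ for each $\theta$, and that $R_{\theta_0}\succ0$ on $K\setminus\{a_{\theta_0}\}$. Then there is $d$ with $R_\theta\in Q_d^{(s)}$ for all $\theta$ near $\theta_0$.
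\end{Prop}
\begin{proof}
We suppress the index $\theta$ and put $y=\ul X-a$. Choose $\eta>0$ such that $\eta|y|^4\le1$ on $K$ for $\theta=\theta_0$, and let $\phi=(1-\eta|y|^4)^N$. Since $\phi=1+O(|y|^4)$, the matrix $R-\phi^2qI$ again has a Morse zero at $a$, for each $\theta$. For $\theta=\theta_0$ we have $R-\phi^2qI\succeq R-qI$ on $K$, and the right side is positive definite on a punctured ball around $a$. On the rest of $K$ we have $R\succ0$, and $\phi\to0$ uniformly as $N\to\infty$. So for large $N$ we may replace $R$ by $R-\phi^2qI$ and assume $q=0$.

After a constant orthogonal change of basis, continuous in $\theta$, the kernel of $R(a)$ is spanned by $\mathbf e_1$. Then the first column of $R$ vanishes at $a$. The entry $R_{11}$ is nonnegative near $a$, so its gradient vanishes too. Taylor's formula with integral remainder gives
$$R=\begin{pmatrix}y^tH_1y&y^tH_2^t\\H_2y&D\end{pmatrix}=W^tHW,\qquad H=\begin{pmatrix}H_1&H_2^t\\H_2&D\end{pmatrix},\quad W=\begin{pmatrix}y&0\\0&I_{s-1}\end{pmatrix}.$$
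Here $H\in\Sym_{n+s-1}(\R[\ul X])$ has bounded degree and is continuous in $\theta$. Put $\Pi=\diag(|y|^2I_n-yy^t,0)$. This matrix is positive semidefinite and $\Pi W=0$. At $x\ne a$ its kernel is the image of $W(x)$.

Let $\theta=\theta_0$. For $z=(u,w)\in\R^n\times\R^{s-1}$, evaluate the quadratic form $R(a+\tau u)$ at the vector $(1,\tau w)$, divide by $\tau^2$ and let $\tau\to0$. The Morse property gives $z^tH(a)z\ge\epsilon|u|^2$. As $D(a)\succ0$, we get $H(a)\succ0$. For $x\in K\setminus\{a\}$, the form $H(x)$ is positive definite on $\ker\Pi(x)$, because $R(x)\succ0$. So on the compact set of pairs $(x,z)$ with $x\in K$ and $|z|=1$, we have $z^tH(x)z>0$ wherever $z^t\Pi(x)z=0$. It follows that $H+\kappa\Pi\succ0$ on $K$ for large $\kappa$ (Finsler's argument).

By Lemma \ref{mat} there is $d$ with $H+\kappa\Pi\in Q_d^{(n+s-1)}$ for all $\theta$ near $\theta_0$. Hence $R=W^t(H+\kappa\Pi)W\in Q_{d+1}^{(s)}$.
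\end{proof}

\section{The generic obstruction to the relaxation methods}\label{obs}

We return to the module $Q$ defined by $G$ and $L$. No regularity of the constraints is assumed.

\begin{Thm}\label{general}
Let $Q$ be archimedean and $V$ admissible. Then a generic $F\in V$ has a simple minimizer, and the following are equivalent:
\begin{itemize}
\item[(i)] $F-F^*I\in Q^{(s)}$.
\item[(ii)] $F$ has a multiplier.
\item[(iii)] There is $d$ such that $\widetilde F-\widetilde F^*I\in Q_d^{(s)}$ for all $\widetilde F\in V$ near $F$.
\end{itemize}
\end{Thm}
\begin{proof}
Since $K$ is compact, Lemma \ref{gen} applies with $V_0=V$. Let $F\in\Omega$. Lemma \ref{nec} is ``(i)$\Rightarrow$(ii)'', and ``(iii)$\Rightarrow$(i)'' is trivial. If (ii) holds, then Proposition \ref{local} applies at $F$. Now use Proposition \ref{global}, with parameter $\widetilde F$, for $\widetilde F-\widetilde F^*I$, $q_{\widetilde F}$ and $a(\widetilde F)$.
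\end{proof}

In particular, any condition that guarantees multipliers also guarantees exact certificates for generic objectives. For $\QM(\ul p)$, the Mangasarian--Fromovitz condition is enough, and so is Slater's condition for concave $p_i$.

We now translate this to the relaxations of \cite{GN}. The \textit{Lasserre relaxation} $\sL(\ul p)_d$ is the set on which all elements of $\QM(\ul p)_d\cap\R[\ul X]_1$ are nonnegative. The \textit{theta body} $\mathrm{TH}(\mathcal I)_d$ of Gouveia, Parrilo and Thomas \cite{GPT} is defined in the same way from $\sum(\R[\ul X]_d)^2+\mathcal I$.

\begin{Cor}\label{las}
(i) Let $\QM(\ul p)$ be archimedean, let $\sS(\ul p)$ have nonempty interior, and let $V\subseteq\R[\ul X]$ be admissible. For generic $f\in V$, with minimizer $a$, we have $\sup\{\mu\mid f-\mu\in\QM(\ul p)_d\}=f^*$ for some $d$ if and only if $\nabla f(a)$ is a nonnegative combination of the $\nabla p_i(a)$ with $p_i(a)=0$. For generic $f\in\R[\ul X]_1$ this is also equivalent to $\inf_{\sL(\ul p)_d}f=f^*$ for some $d$.

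(ii) Let $\mathcal I$ be a real radical ideal with nonempty compact real variety. For generic $f\in\R[\ul X]_1$, with minimizer $a$, we have $\inf_{\mathrm{TH}(\mathcal I)_d}f=f^*$ for some $d$ if and only if $\nabla f$ is orthogonal to the Zariski tangent space of $\mathcal I$ at $a$.
\end{Cor}
\begin{proof}
In (ii) the module is archimedean by Schm\"udgen's theorem \cite{Schm}. Discard zero polynomials among the $p_i$, and in (ii) work modulo $\mathcal I$. Each truncated module is then a linear image of a cone of positive semidefinite Gram matrices. By the assumption on the interior, respectively on $\mathcal I$, the kernel meets this cone only in $0$. So the image is closed. Thus the supremum in (i) equals $f^*$ if and only if $f-f^*\in\QM(\ul p)_d$. By separation, an affine linear polynomial is nonnegative on a relaxation if and only if it lies in the corresponding truncated module. Now apply Theorem \ref{general}.
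\end{proof}

\begin{Rem}
In \cite[Proposition 4.1, Theorems 4.3 and 4.5]{GN}, a failure of first order conditions prevents the relaxations from being exact. By Corollary \ref{las}, nothing else can prevent exactness in a generic direction. The degree does depend on the direction. If $\sS(\ul p)$ is convex with a non-exposed face, then no single $d$ works for a dense set of directions, by \cite[Theorem 4.2]{GN}.
\end{Rem}

\section{A Nichtnegativstellensatz for projections of spectrahedra}\label{nns}

From now on we are in case (a) of Section \ref{not}. So $\sA$ is strictly feasible, $Q=\QM(\sA)$ and $K=\overline S$. Let $S^\circ$ be the cone of affine linear polynomials that are nonnegative on $S$. By conic duality, each element of $S^\circ$ has the form $U\circ G+\mu$ with $U\in\sC$ and $\mu\ge0$; see Nemirovski \cite{Ne} and \cite[Proposition 3.1]{GN}. In particular $S^\circ\subseteq Q$.

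\begin{Lemma}\label{exist}
Every $F$ with a simple minimizer has a multiplier.
\end{Lemma}
\begin{proof}
Since $K$ is convex, $\langle\nabla\lambda_F(a),\ul X-a\rangle$ lies in $S^\circ$. Write it as $U\circ G+\mu$. Evaluation at $a$ shows $\mu=U\circ G(a)=0$.
\end{proof}

\subsection{Bounded sets}
The following is our main result.

\begin{Thm}\label{main}
Let $\sA$ be strictly feasible and $S$ bounded.
\begin{itemize}
\item[(i)] Each admissible space $V$ has a dense open semialgebraic subset $\Omega$ such that $F-F^*I\in\QM(\sA)^{(s)}$ for all $F\in\Omega$. On each compact subset of $\Omega$ a single truncation $\QM(\sA)_d^{(s)}$ suffices.
\item[(ii)] Let $e\ge1$. Outside a semialgebraic set of codimension at least two, every $F\in\Sym_s(\R[\ul X]_e)$ with $F\succeq0$ on $S$ belongs to $\QM(\sA)^{(s)}$.
\end{itemize}
\end{Thm}
\begin{proof}
Part (i) follows from Theorem \ref{general} and Lemma \ref{exist}. For (ii) let $V=\Sym_s(\R[\ul X]_e)$, and consider the semialgebraic set
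$$N=\{F\in V\mid F^*=0\mbox{ and }F+\mu I\notin\Omega\mbox{ for all }\mu\in\R\}.$$
The map $(F,\mu)\mapsto F+\mu I$ sends $N\times\R$ injectively into $V\setminus\Omega$. So $\dim N\le\dim V-2$. Let $F\succeq0$ on $S$ and $F\notin N$. If $F^*>0$, use Lemma \ref{mat}. Otherwise $F^*=0$ and $F+\mu I\in\Omega$ for some $\mu$, and (i) applies to $F+\mu I$.
\end{proof}

For $V=f+\R[\ul X]_1$ we see that \textit{every} polynomial $f$ has an exact certificate for its minimum after a generic linear perturbation. For $e=1$, part (ii) certifies the containment of $S$ in a spectrahedron, the problem studied in \cite{Ke}, also when the two sets touch generically.

The proof in \cite{GN} uses only the submodule generated by $S^\circ$. This submodule is too small for Theorem \ref{main}.

\begin{Ex}
Let $S$ be a disk and $f$ a strictly concave quadratic polynomial, with a minimizer $a\in\partial S$. Suppose $f-f^*=\sum_j\sigma_j\ell_j$ with sums of squares $\sigma_j$ and $\ell_j\in S^\circ$. Each $\ell_j$ is positive at $a$ or vanishes on the tangent line at $a$. So the restriction of $f$ to this line has a local minimum at $a$, which is impossible.
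\end{Ex}

In general, no choice of $\sA$ removes the exceptions altogether.

\begin{Ex}
Let $\sA$ be any strictly feasible representation of $S=[0,1]^2$, and suppose $X_1X_2=\sigma+M\circ G$. Then $X_1X_2=\alpha+\beta X_1+\gamma X_2$, where $\alpha=\sigma+M\circ G(0)$, $\beta=M\circ B_1$ and $\gamma=M\circ B_2$. The polynomials $\alpha$, $\alpha+\beta$ and $\alpha+\gamma$ are nonnegative on $\R^2$. From $\alpha(0)=0$ we get $\alpha=O(|x|^2)$, so $\beta(0)=\gamma(0)=0$, and then $\beta,\gamma=O(|x|^2)$. Thus $X_1X_2$ is the lowest order part of $\alpha\ge0$, a contradiction.
\end{Ex}

The codimension in Theorem \ref{main} (ii) is optimal for every $e\ge2$, already for $s=1$.

\begin{Ex}\label{sharp}
The matrix $D(X_1,X_2)=\left(\begin{smallmatrix}1+X_1&X_2\\X_2&1-X_1\end{smallmatrix}\right)$ defines the unit disk $\Delta$. Let $\sA=\diag(\sA_+,\sA_-)$ with
$$\sA_+=\diag(D(X_1-Y_1,X_2),Y_1),\qquad\sA_-=\diag(D(X_1+Y_2,X_2),Y_2).$$
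This is strictly feasible. The blocks define $S_\pm=\Delta\pm\R_{\ge0}\mathbf e_1$, so $S=S_+\cap S_-=\Delta$. Put $a=(0,1)$ and $f_0=(1-|\ul X|^2)+(1-X_2)$. Consider all $f\in\R[\ul X]_e$ close to $f_0$ with $f(a)=\partial_1f(a)=0$. They form a set of codimension two. On $\Delta$ we have $|x-a|^2\le2(1-x_2)$, so we may assume $|f-f_0|\le\frac14(1-x_2)$ there. Then $f\ge0$ on $\Delta$, $f\le\frac54(1-x_2)$ on $\partial\Delta$, and $-\partial_2f(a)\ge\frac{11}4$.

Suppose $f=\sigma+M\circ G\in\QM(\sA)$. For each $x$, the two diagonal blocks split the affine linear polynomial $M(x)\circ G$ as $\ell_+^x+\ell_-^x$, with $\ell_\pm^x\ge0$ on $S_\pm$. The functions $\alpha_\pm(x)=\ell_\pm^x(0)$ are polynomials. As in Lemma \ref{nec}, $M(a)$ is a multiplier, which gives
$$\alpha_+(a)+\alpha_-(a)=-\partial_2f(a)\ge\tfrac{11}4.$$
Let $x\in\partial\Delta$ with $x_1,x_2>0$. Then $x/x_2\in S_+$, and therefore
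$$f(x)\ge\ell_+^x(x)=x_2\,\ell_+^x(x/x_2)+(1-x_2)\alpha_+(x)\ge(1-x_2)\alpha_+(x).$$
Letting $x\to a$ yields $\alpha_+(a)\le\frac54$. In the same way $\alpha_-(a)\le\frac54$, a contradiction.
\end{Ex}

\subsection{Unbounded sets}
Now let $S$ be arbitrary, and let $K_\infty$ be the recession cone of $K$. We use denominators, in the spirit of Putinar and Vasilescu \cite{PV}. Put $\omega=1+|\ul X|^2$ and fix $\ell$ in the relative interior of $S^\circ$. For each $g\in S^\circ$ there is then some $C>0$ with $C\ell-g\in S^\circ$. Taking $g=1$ shows $\ell>0$ on $K$. We write $g^h$ for the linear form in $\xi=(\xi_0,\xi')\in\R\times\R^n$ with $g^h(1,x)=g(x)$.

Let $Z=(Z_{ij})_{0\le i,j\le n}$ be a symmetric matrix of variables. Define $\nu\colon\R^n\to\Sym_{n+1}(\R)$ by $\nu(x)_{ij}=x_ix_j/\omega(x)$, where $x_0=1$. Let $\widetilde Q$ be the set of all $b\in\R[Z]$ such that, for some $N$, the function $\ell\,\omega^Nb(\nu)$ is a polynomial in $\QM(\sA)$.

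\begin{Lemma}\label{comp}
$\widetilde Q$ is an archimedean quadratic module and contains the vanishing ideal $\mathcal J$ of $\nu(\R^n)$. Each point of its nonnegativity set $\widetilde K$ lies in $\nu(K)$, or has the form $\xi\xi^t$ with $\xi_0=0$ and $\xi'\in K_\infty\setminus\{0\}$.
\end{Lemma}
\begin{proof}
Since $\ell\in\QM(\sA)$ and $\omega$ is a sum of squares, $\widetilde Q$ is a quadratic module, and clearly $\mathcal J\subseteq\widetilde Q$. The ideal $\mathcal J$ contains $\Tr Z-1$ and the entries of $Z^2-Z$, hence also $1-\Tr Z^2$. So $\widetilde Q$ is archimedean, and each point of $\widetilde K$ is of the form $\xi\xi^t$ with $|\xi|=1$. Choose the sign of $\xi$ such that $\ell^h(\xi)\ge0$.

Let $g\in S^\circ$ and $g'=C\ell-g\in S^\circ$ with $C>0$. Then
$$C\ell gg'=g^2g'+g'^2g\in\QM(\sA).$$
So the linear form $b$ in $Z$ with $b(\nu)=gg'/\omega$ lies in $\widetilde Q$. This gives $g^h(\xi)(C\ell^h(\xi)-g^h(\xi))\ge0$, and hence $g^h(\xi)\ge0$. As this holds for all $g\in S^\circ$, either $\xi_0>0$ and $\xi'/\xi_0\in K$, or $\xi_0=0$ and $\xi'\in K_\infty$.
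\end{proof}

\begin{Thm}\label{unb}
Let $\sA$ be strictly feasible, $e\ge1$ and $V=\Sym_s(\R[\ul X]_e)$. Put $j=1$ if $e$ is even, and $j=2$ if $e$ is odd. Then for generic $F\in V$, either $F^*=-\infty$, or there is some $N$ with
$$\ell^j\,(1+|\ul X|^2)^N\,(F-F^*I)\in\QM(\sA)^{(s)}.$$
\end{Thm}
\begin{proof}
Let $F_e$ be the homogeneous part of degree $e$ of $F$. Let $V_0$ be the open semialgebraic set of all $F$ with $F_e\succ0$ on $K_\infty\setminus\{0\}$. For $F\in V_0$, the function $\lambda_F$ tends to $+\infty$ along unbounded sequences in $K$, so it attains its infimum. For $F\notin V_0$ there is $\xi'\in K_\infty\setminus\{0\}$ with $\lambda_{F_e}(\xi')\le0$, and then $F-\epsilon\langle\xi',\ul X\rangle^eI$ is unbounded below on $K$ for all $\epsilon>0$. So $V_0$ contains the interior of the semialgebraic set $\{F\mid F^*>-\infty\}$, whose boundary is nowhere dense. It thus suffices to treat $F$ in the set $\Omega\subseteq V_0$ from Lemma \ref{gen}. Let $a=a(F)$. By Lemma \ref{exist} and Proposition \ref{local} there is $q\in\QM(\sA)$ such that $F-(F^*+q)I$ has a Morse zero at $a$. Note that $q(a)=0$.

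Put $r=\lceil e/2\rceil$ and $u=\ell^{j-1}/\omega^r$. Homogenizing $\ell^{j-1}(F-F^*I)$ to degree $2r$ gives $R\in\Sym_s(\R[Z])$, homogeneous of degree $r$, with $R(\nu)=u\cdot(F-F^*I)$. We claim that $R\succ0$ on $\widetilde K\setminus\{\nu(a)\}$. On $\nu(K)$ this is clear. At the other points from Lemma \ref{comp} we have $R(\xi\xi^t)=\ell^h(\xi)^{j-1}F_e(\xi')$ and $\ell^h(\xi)\ge0$. If $\ell^h(\xi)=0$, then $g^h(\xi)=0$ for all $g\in S^\circ$, so $-\xi'\in K_\infty$. For odd $e$ this contradicts $F\in V_0$. The claim follows.

Next we transport $q$. For large $r'$ we have $\ell q/\omega^{r'}=q_1(\nu)$ with $q_1\in\R[Z]$, and $q_1\in\widetilde Q$ since $\ell^2q\in\QM(\sA)$. The map $\nu$ is an immersion, because $x_i=\nu_{0i}/\nu_{00}$. So there is $b\in\R[Z]$ such that $b(\nu)$ agrees with $(u\,\omega^{r'}/\ell)^{1/2}$ up to second order at $a$. The function $\psi=\lambda_R-b^2q_1$ is analytic near $\nu(a)$, and
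$$\psi(\nu(x))=u(x)\big(\lambda_F(x)-F^*-q(x)\big)+O(|x-a|^3)$$
has a nondegenerate local minimum at $a$, with value $0$.

Let $g_1,\ldots,g_m\in\mathcal J$ be the polynomials $Z_{00}Z_{il}-Z_{0i}Z_{0l}$ for $1\le i\le l\le n$, together with $\Tr Z-1$. Their gradients at $\nu(a)$ are independent. Indeed, for the quadrics this follows from $\nu_{00}(a)\ne0$, and only $\Tr Z-1$ has a nonzero radial derivative. As $m$ is the codimension of $\nu(\R^n)$, these gradients span its normal space. So there are $\mu_i\in\R$ such that $\psi-\sum_i\mu_ig_i$ has a critical point at $\nu(a)$, with Hessian positive definite on the tangent space. Adding $\kappa\sum_ig_i^2$ for large $\kappa$ makes the whole Hessian positive definite. Thus
$$\widetilde q=b^2q_1+\sum_i\mu_ig_i-\kappa\sum_ig_i^2\in\widetilde Q$$
is such that $R-\widetilde qI$ has a Morse zero at $\nu(a)$. Proposition \ref{global}, applied to $\widetilde Q$ and a constant family, gives $R\in\widetilde Q^{(s)}$. Substitute $Z=\nu$ and multiply by $\ell$ and a large power of $\omega$.
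\end{proof}

Denominators are needed here, and powers of $\omega$ alone do not suffice.

\begin{Ex}
Let $\sA=\diag(X_1,X_2)$, so that $S$ is the first quadrant. In a sum $\sigma_0+\sigma_1X_1+\sigma_2X_2$ with sums of squares $\sigma_i$, the leading forms cannot cancel. So each element of $\QM(\sA)$ of even degree has a globally nonnegative leading form. All $f\in\R[\ul X]_2$ close to $X_1^2+3X_1X_2+X_2^2$ are bounded below on $S$, but their leading forms are indefinite. Hence $\omega^N(f-f^*)\notin\QM(\sA)$ for all $N$. By Theorem \ref{unb}, the additional factor $\ell=1+X_1+X_2$ is enough for generic such $f$.
\end{Ex}

\begin{thebibliography}{99}
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BDL} J. Bolte, A. Daniilidis and A. S. Lewis, Generic optimality conditions for semialgebraic convex programs, \emph{Math. Oper. Res.} 36 (2011), 55--70.
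\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26 (2016), 513--534.
\bibitem{GN} J. Gouveia and T. Netzer, Positive polynomials and projections of spectrahedra, \emph{SIAM J. Optim.} 21 (2011), 960--976. Numbering as in arXiv:0911.2750.
\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas, Theta bodies for polynomial ideals, \emph{SIAM J. Optim.} 20 (2010), 2097--2118.
\bibitem{HKM} J. W. Helton, I. Klep and S. McCullough, The tracial Hahn--Banach theorem, polar duals, matrix convex sets, and projections of free spectrahedra, \emph{J. Eur. Math. Soc.} 19 (2017), 1845--1897.
\bibitem{HeN} J. W. Helton and J. Nie, Semidefinite representation of convex sets, \emph{Math. Program.} 122 (2010), 21--64.
\bibitem{HN} L. Huang and J. Nie, Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization, arXiv:2403.17241.
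\bibitem{Ja} T. Jacobi, A representation theorem for certain partially ordered commutative rings, \emph{Math. Z.} 237 (2001), 259--273.
\bibitem{Ke} K. Kellner, Containment problems for projections of polyhedra and spectrahedra, arXiv:1509.02735.
\bibitem{KS} T.-L. Kriel and M. Schweighofer, On the exactness of Lasserre relaxations and pure states over real closed fields, \emph{Found. Comput. Math.} 19 (2019), 1223--1263.
\bibitem{La} J. B. Lasserre, Global optimization with polynomials and the problem of moments, \emph{SIAM J. Optim.} 11 (2001), 796--817.
\bibitem{LP} G. M. Lee and T. S. Ph\d{a}m, Stability and genericity for semi-algebraic compact programs, \emph{J. Optim. Theory Appl.} 169 (2016), 473--495.
\bibitem{Ma} M. Marshall, Representations of non-negative polynomials having finitely many zeros, \emph{Ann. Fac. Sci. Toulouse Math.} 15 (2006), 599--609.
\bibitem{Ne} A. Nemirovski, Advances in convex optimization: conic programming, \emph{International Congress of Mathematicians}, Vol. I, Eur. Math. Soc., 2007, 413--444.
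\bibitem{Nie} J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, \emph{Math. Program.} 146 (2014), 97--121.
\bibitem{PV} M. Putinar and F.-H. Vasilescu, Solving moment problems by dimensional extension, \emph{Ann. of Math.} 149 (1999), 1087--1107.
\bibitem{Ro} R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, \emph{SIAM J. Control} 12 (1974), 268--285.
\bibitem{Sc} C. Scheiderer, Distinguished representations of non-negative polynomials, \emph{J. Algebra} 289 (2005), 558--573.
\bibitem{SH} C. W. Scherer and C. W. J. Hol, Matrix sum-of-squares relaxations for robust semi-definite programs, \emph{Math. Program.} 107 (2006), 189--211.
\bibitem{Schm} K. Schm\"udgen, The $K$-moment problem for compact semi-algebraic sets, \emph{Math. Ann.} 289 (1991), 203--206.
\bibitem{Bl} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638.
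\bibitem{ZG} Y. Zhao and T. Gan, Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares, arXiv:2610.26976.
\end{thebibliography}
\end{document}
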